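\documentclass[a4paper]{article}

\usepackage{amsmath, amsthm, amssymb, bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{The critical H\"older exponent for far-field phase retrieval with one reference source on a polynomial path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reference source technique of Zhang, Guo, Sun and Wang recovers an acoustic far-field pattern from three intensity patterns, using two point sources that follow the observation direction. We ask what remains possible with one wavenumber, one reference source of fixed strength and one intensity pattern on an open set of directions. The unknown source is complex-valued, supported in a known box in two or three dimensions, and bounded in a Sobolev norm. Let the reference be placed at $z(\hat x)$ when the direction $\hat x$ is observed. If $\hat x\cdot z(\hat x)$ is a spherical polynomial of degree $\nu\ge2$, we prove that the far-field pattern is determined with H\"older stability of every exponent below $(\nu-1)/(\nu+1)$, and of no exponent above it. For a non-circular ellipse the threshold is $1/3$. The lower bound persists when the intensity without the reference is also known exactly. In the same setting, no continuous path gives Lipschitz stability.
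\end{abstract}

\section{Introduction}

Many methods for imaging an acoustic source, among them the Fourier method \cite{WGZL17}, require the complex far-field pattern. When only its modulus can be recorded, a standard remedy is to let the unknown wave interfere with known ones. Each reference wave costs a further measurement, so one would like to know how few are needed and how much accuracy is lost by using fewer.

Reference point sources were used for near-field data by Zhang, Guo, Li and Liu \cite{ZGLL18}. Ji, Liu and Zhang \cite{JLZ18} obtained Lipschitz stable phase retrieval from a stationary point source operated at three strengths. Zhang, Guo, Sun and Wang \cite{ZGSW20} placed two references at $\alpha_1\hat x$ and $\alpha_2\hat x$, where $\hat x$ is the observation direction, and derived a Lipschitz stable formula that also uses three intensities. Single intensity patterns have been studied in holography. We refer to \cite{HNS24, NX26} for Fourier data with a known background, and to \cite{Nov24, NS26} for intensities of the total field at finite distance. The closest result to ours is due to Maretzke \cite{Mar15}. He proved that a compactly supported object is determined by one pattern on an open subset of Euclidean space when the reference is a complex Gaussian, because such a reference grows faster in the complex domain than any entire function of exponential type. Lipschitz stability of the linearized problem, with data on the whole detector plane, was established in \cite{MH17}.

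Our starting point is the idea in \cite{ZGSW20} of letting the reference follow the receiver. On the circles used there, the reference contributes a constant to the measured far field, and one intensity pattern does not determine the phase. We show that an arbitrarily small polynomial deformation of the circle, of degree $\nu\ge 2$, makes one pattern sufficient. This uniqueness statement is a counterpart on the sphere of Maretzke's theorem. The main contribution is quantitative: for a reference of fixed strength and a bounded class of complex-valued sources, the supremum of the H\"older exponents of the full nonlinear problem is exactly
\[
\theta_\nu:=\frac{\nu-1}{\nu+1}.
\]
It is the same in two and three dimensions, and it depends neither on the aperture nor on the Sobolev smoothness of the source. To our knowledge this exponent has not been found before. We do not decide whether the estimate holds at $\theta_\nu$ itself, and we do not propose a numerical algorithm.

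The lower bound is built from Pad\'e approximants of the exponential function. The matching stability estimate is harder. The difference of two intensities is a sum of three exponential terms, and a general sum of this kind with polynomial coefficients of degree $n$ can vanish to order $3n$. The sharp exponent requires the order $(2+o(1))n$, uniformly in the unknown sources. This resembles the functional version of Roth's theorem, asked for by Kolchin \cite{Kol59} and proved for solutions of linear differential equations in \cite{CC83, Osg85}. We borrow the Wronskian method of those papers and a dimension count of Steinmetz \cite{Ste86}, and turn them into a uniform estimate for sizes rather than orders of vanishing.

Section \ref{sec:setup} describes the model and states the results. Stability is proved in section \ref{sec:stability}, and the examples that limit it are constructed in section \ref{sec:examples}. Section \ref{sec:Fourier} draws the consequence for the Fourier method.

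\section{A single reference source and the main results}\label{sec:setup}

Let $m\in\{2,3\}$, let $D=(-a/2,a/2)^m$, and let $\Omega$ be the unit sphere in $\mathbb{R}^m$. Fix $s\ge0$ and $M>0$. We consider complex-valued sources in the class
\[
\mathcal{S}:=\{S\in H^s(\mathbb{R}^m):\ \operatorname{supp}S\subset D,\ \|S\|_{H^s}\le M\}.
\]
For a wavenumber $k>0$, the radiating solution of $\Delta u+k^2u=S$ has the far-field pattern
\[
u_\infty(\hat x;S)=-\gamma_m\widehat S(k\hat x),\qquad
\widehat S(\xi)=\int_D S(y)\ee^{-\ii\xi\cdot y}\,\mathrm{d}y,
\]
where $\gamma_2=\ee^{\ii\pi/4}/\sqrt{8\pi k}$ and $\gamma_3=1/(4\pi)$.

A \emph{path} is a continuous map $z:\Omega\to\mathbb{R}^m$. Fix a strength $c\in\mathbb{C}\setminus\{0\}$. When the direction $\hat x$ is observed, the point source $c\delta_{z(\hat x)}$ is added to $S$. As in \cite{ZGSW20}, each direction is a separate time-harmonic measurement. The receiver records the modulus of
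\[
v_\infty(\hat x;S)=u_\infty(\hat x;S)-c\gamma_mR(\hat x),\qquad
R=\ee^{-\ii k\psi},\quad \psi(\hat x)=\hat x\cdot z(\hat x).
\]

\begin{definition}[Degree of a path]
A path is polynomial if $\psi$ is the restriction to $\Omega$ of a real polynomial $\Psi$. Its degree $\nu\geq 0$ is the least possible degree of $\Psi$.
\end{definition}

The paths $z=\alpha\hat x$ of \cite{ZGSW20} have degree $0$, and a stationary reference has degree at most $1$. The ellipse or ellipsoid $z=(\alpha_1\hat x_1,\dots,\alpha_m\hat x_m)$ has degree $2$ unless all the $\alpha_j$ are equal. For $\nu\geq1$, the path $z=(\frac12+\lambda\hat x_1^\nu)\hat x$ has degree $\nu$ for every real $\lambda\ne0$.

\begin{problem}[Phase retrieval from one pattern]\label{pro:PR}
Let $\Gamma\subset\Omega$ be nonempty and relatively open. Given $\{|v_\infty(\hat x;S)|:\hat x\in\Gamma\}$ for an unknown $S\in\mathcal S$, find $u_\infty(\cdot\,;S)$ on $\Omega$.
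\end{problem}

The attainable accuracy is described by
\begin{multline*}
\omega(\epsilon):=\sup\big\{\|u_\infty(\cdot\,;S)-u_\infty(\cdot\,;\tilde S)\|_{L^\infty(\Omega)}:\ S,\tilde S\in\mathcal S,\\
\big\||v_\infty(\cdot\,;S)|-|v_\infty(\cdot\,;\tilde S)|\big\|_{L^\infty(\Gamma)}\le\epsilon\big\}.
\end{multline*}
Indeed, suppose that the data carry an error of at most $\epsilon$. Any source in $\mathcal S$ that fits them to within $\epsilon$ gives the far field with error at most $\omega(2\epsilon)$. Conversely, every method has worst-case error at least $\omega(2\epsilon)/2$, as one sees by applying it to the mean of two patterns.

\begin{theorem}\label{thm:main}
Let the path be polynomial of degree $\nu\ge2$.
\begin{itemize}
\item[\rm(i)] For every $0<\theta<\theta_\nu$ there is a constant $C=C(\theta,m,a,k,c,M,\psi,\Gamma)$ such that, for all $S,\tilde S\in\mathcal S$,
\begin{equation}\label{eq:main}
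\|u_\infty(\cdot\,;S)-u_\infty(\cdot\,;\tilde S)\|_{L^\infty(\Omega)}
\le C\big\||v_\infty(\cdot\,;S)|-|v_\infty(\cdot\,;\tilde S)|\big\|_{L^\infty(\Gamma)}^{\theta}.
\end{equation}
\item[\rm(ii)] No such estimate holds with $\theta>\theta_\nu$. More precisely,
\[
\lim_{\epsilon\to0}\frac{\log\omega(\epsilon)}{\log\epsilon}=\frac{\nu-1}{\nu+1}.
\]
\end{itemize}
\end{theorem}

The following, more elementary, statements place this result among all paths.

\begin{theorem}\label{thm:other}
\begin{itemize}
\item[\rm(i)] For a path of degree $0$ or $1$, estimate \eqref{eq:main} fails for every $\theta>0$.
\item[\rm(ii)] For every path, $\omega(\epsilon)/\epsilon\to\infty$ as $\epsilon\to0$.
\item[\rm(iii)] Given $k$ and $\Gamma$, there is a smooth non-polynomial path for which \eqref{eq:main} holds for every $0<\theta<1$.
\end{itemize}
\end{theorem}

All the lower bounds in these two theorems are realized with $\Gamma=\Omega$ by pairs $\tilde S=-S$ of smooth sources. They therefore remain valid when $|u_\infty|$ is also known exactly. In particular, the Lipschitz stability of \cite{ZGSW20} is lost once the second reference is removed, along whatever continuous path the first one is moved.

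\section{Stability of phase retrieval from one pattern}\label{sec:stability}

We first bound a Wronskian determinant from below. From this we deduce an estimate of Roth type for exponential polynomials, and then transfer it to far-field patterns.

\subsection{An estimate on the Wronskian}

Write $\|f\|_r$ for the maximum of $|f|$ on the circle of radius $r$ about $0\in\mathbb{C}$. For a polynomial $p$ in one or two variables, $[p]$ denotes the Euclidean norm of its coefficient vector. Orthogonality of polynomials refers to this norm. If $p$ has one variable and degree at most $K$, then
\begin{equation}\label{eq:poly}
[p]\le\|p\|_1\le\sqrt{K+1}\,[p],\qquad
\|p\|_r\le\|p\|_{r'}\le(r'/r)^K\|p\|_r\quad(0<r\le r').
\end{equation}
If a product $p\tilde p$ in two variables has partial degrees $K_1$ and $K_2$, then
\begin{equation}\label{eq:Mahler}
[p\tilde p]\ge2^{-K_1-K_2}[p][\tilde p].
\end{equation}
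This holds because the Mahler measure $\mathfrak M$ is multiplicative and satisfies $\mathfrak M(p)\le[p]\le2^{\deg_1p+\deg_2p}\,\mathfrak M(p)$; see \cite{Mah62}. We also need a simple form of the classical minimum modulus estimate.

\begin{lemma}\label{lem:min}
Let $p\ne0$ have degree at most $K$, and let $B\ge1$. The set of $t\in[B,2B]$ for which $\min_{|\zeta|=t}|p(\zeta)|<\ee^{-12K}\|p\|_1$ has measure at most $B/4$.
\end{lemma}

\begin{proof}
Let $\lambda_i$ be the zeros of $p$. For $t\in[B,2B]$,
\[
\log\frac{\|p\|_1}{\min_{|\zeta|=t}|p|}
\le\sum_i\log\frac{1+|\lambda_i|}{|t-|\lambda_i||}
\le\sum_i\log\Big(1+\frac{3B}{|t-|\lambda_i||}\Big).
\]
Each term on the right is positive, and its mean over $[B,2B]$ is at most $2\int_0^{1/2}\log(1+3/x)\,\mathrm{d}x\le1+\log7<3$. Markov's inequality gives the claim.
\end{proof}

In this subsection and the next, $A\ge1$ and $\nu\ge1$ are fixed, $n$ is a positive integer, and
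\begin{equation}\label{eq:Q}
Q(\zeta)=\sum_{j=0}^\nu Q_j\zeta^j,\qquad |Q_j|\le An,\quad |Q_\nu|\ge n/A.
\end{equation}
For a polynomial $p(\zeta,X)$ we put $p^Q(\zeta):=p(\zeta,\ee^{Q(\zeta)})$. The letter $C$ stands for large constants that may change from line to line. They may depend on the parameters declared fixed, but not on $n$, on $Q$ or on the other polynomials involved. Thus $|\ee^{\pm Q}|\le C^n$ on any fixed disc, and fixed powers of $n$ are absorbed into $C^n$.

The next lemma is an inequality of Tur\'an type.

\begin{lemma}\label{lem:indep}
Fix positive integers $J$ and $L$. If $p=\sum_{j=0}^Jp_j(\zeta)X^j$ with $\deg p_j\le Ln$, then $\|p^Q\|_{J+1}\ge C^{-n}[p]$.
\end{lemma}

\begin{proof}
For $j\ne l$ set $T_{jl}=p_jp_l'-p_j'p_l+(l-j)Q'p_jp_l$. We first show that
\begin{equation}\label{eq:T}
[T_{jl}]\ge C^{-n}[p_j][p_l].
\end{equation}
We may assume $\|p_j\|_1=\|p_l\|_1=1$. Fix $B\geq1$ with $B/A\ge2L\log(2B\ee^{12})+1$. By Lemma \ref{lem:min} and \eqref{eq:poly}, there is $t\in[B,2B]$ such that $|p_j|$ and $|p_l|$ both lie between $\ee^{-12Ln}$ and $(2B)^{Ln}$ on the circle $|\zeta|=t$. On this circle the oscillation of $\log|p_l/p_j|$ is at most $2Ln\log(2B\ee^{12})$. The oscillation of $\Re Q$ is at least twice the modulus of its $\nu$th Fourier coefficient, hence at least $|Q_\nu|t^\nu\ge nB/A$.

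Consequently $G=\ee^{(l-j)Q}p_l/p_j$ satisfies $\max|G|\ge\ee\min|G|$ and $\min|G|\ge C^{-n}$ on the circle. It follows that $\|G'\|_t\ge C^{-n}$. Since $G'=\ee^{(l-j)Q}T_{jl}/p_j^2$, we get $\|T_{jl}\|_t\ge C^{-n}$, and \eqref{eq:poly} yields \eqref{eq:T}.

We now prove, by induction on $i$ and for all $L$, that $\|p^Q\|_i\ge C^{-n}[p]$ if exactly $i$ of the $p_j$ are nonzero. The case $i=1$ is clear. For $i\ge2$, let $p_{l_0}$ have the largest norm and choose $j\ne l_0$ with $p_j\ne0$. With $f=p^Q$ we have
\[
\tilde f:=p_jf'-(p_j'+jQ'p_j)f=\sum_{l\ne j}T_{jl}\,\ee^{lQ}.
\]
This sum has $i-1$ nonzero coefficients, each of degree at most $(2L+\nu)n$. Cauchy's estimate, the induction hypothesis and \eqref{eq:T} give
\[
C^n[p_j]\,\|f\|_i\ge\|\tilde f\|_{i-1}\ge C^{-n}[p_j][p_{l_0}].
\]
As $[p_{l_0}]\ge[p]/\sqrt{J+1}$, the induction is complete. The lemma follows from $i\le J+1$ and the maximum principle.
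\end{proof}

\begin{lemma}\label{lem:Wr}
Fix positive integers $J$ and $d$. Let $\phi_i=p_i(\zeta)X^{j_i}$, $1\le i\le d$, be orthonormal, with $0\le j_i\le J$ and $\deg p_i\le K\le2n$. Then the Wronskian of $\phi_1^Q,\dots,\phi_d^Q$ equals $\ee^{(j_1+\dots+j_d)Q}\,\Pi$, where $\Pi$ is a polynomial with
\[
\deg\Pi\le dK+\nu d^2,\qquad\|\Pi\|_1\ge C^{-n}.
\]
\end{lemma}

\begin{proof}
Put $f_i=\phi_i^Q$. The $\mu$th derivative of $f_i$ is $\ee^{j_iQ}$ times a polynomial of degree at most $K+\mu\nu$. Hence the Wronskian of $f_1,\dots,f_i$ has the form $\mathcal W_i=\ee^{(j_1+\dots+j_i)Q}\,\Pi_i$ with $\deg\Pi_i\le iK+\nu i^2$. We prove $\|\Pi_i\|_1\ge C^{-n}$ by induction, starting from $\|\Pi_1\|_1\ge1$.

Suppose that the bound holds for some $i<d$. By Lemma \ref{lem:min} there is $t\in[J+1,2J+2]$ such that $|\mathcal W_i|\ge C^{-n}$ on $|\zeta|=t$. Near this circle, define holomorphic functions $\beta_1,\dots,\beta_i$ by the linear system
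\[
f_{i+1}^{(\mu)}=\sum_{l=1}^i\beta_lf_l^{(\mu)},\qquad0\le\mu<i.
\]
Differentiating these equations gives
\[
\sum_{l=1}^i\beta_l'f_l^{(\mu)}=0\quad(0\le\mu<i-1),\qquad
\sum_{l=1}^i\beta_l'f_l^{(i-1)}=f_{i+1}^{(i)}-\sum_{l=1}^i\beta_lf_l^{(i)}=\frac{\mathcal W_{i+1}}{\mathcal W_i}.
\]
All the derivatives $f_l^{(\mu)}$ here are bounded by $C^n$ on the circle. Cramer's rule and \eqref{eq:poly} therefore give $\|\beta_l'\|_t\le C^n\|\Pi_{i+1}\|_1$. Integrating along the circle from the point $\zeta=t$, we obtain
\[
\Big\|f_{i+1}-\sum_{l=1}^i\beta_l(t)f_l\Big\|_t
=\Big\|\sum_{l=1}^i(\beta_l-\beta_l(t))f_l\Big\|_t\le C^n\|\Pi_{i+1}\|_1.
\]
By orthonormality, $[\phi_{i+1}-\sum_l\beta_l(t)\phi_l]\ge1$. Lemma \ref{lem:indep} shows that the left side is at least $C^{-n}$, which completes the induction.
\end{proof}

\subsection{An estimate of Roth type}

\begin{theorem}\label{thm:Roth}
Fix $\delta\in(0,1)$. There are $\kappa\in(0,\delta)$, $C$ and $n_0$, depending only on $\delta$, $A$ and $\nu$, with the following property. Let $n\ge n_0$ and let $Q$ satisfy \eqref{eq:Q}. Let $p_1,p_2$ be polynomials in $\zeta$ of degree at most $(1+2\kappa)n$, and let $\sigma_0\ne0$, $\sigma_1$, $\sigma_2$ be polynomials in $\zeta$ of degree at most $4\kappa n$. Then
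\begin{equation}\label{eq:p}
p=p_1(\sigma_0+\sigma_1X)+p_2(\sigma_2X+\sigma_0X^2)
\end{equation}
satisfies
\[
\|p^Q\|_\varrho\ge C^{-n}\varrho^{(2+\delta)n}[p],\qquad0<\varrho\le1.
\]
\end{theorem}

\begin{proof}
Choose positive integers $J$ and $I$, and then $\kappa\in(0,\delta)$, such that
\[
2\Big(1+\frac2J\Big)^2\le2+\frac\delta2,\quad
\Big(1+\frac2J\Big)^I>(I+1)^2,\quad
\Big(2+\frac\delta2\Big)(1+2\kappa+4I\kappa)<2+\delta.
\]
Put $K=(1+2\kappa+4I\kappa)n$, so that $K\le2n$. We may assume $p\ne0$.

Let $E_i\subset\mathbb{C}[\zeta]$ be the span of the monomials of total degree $i$ in $\sigma_0,\sigma_1,\sigma_2$. Then $\dim E_0=1$ and $1\le\dim E_i\le(i+1)^2$. By the choice of $I$, there is an $i<I$ with $\dim E_{i+1}\le(1+2/J)\dim E_i$. For this $i$ define
\[
V=\bigoplus_{j=0}^{J+1}(p_1E_{i+1}+p_2E_{i+1})X^j,\qquad
V'=p\cdot\bigoplus_{j=0}^{J-1}E_iX^j.
\]
By \eqref{eq:p} we have $V'\subset V$. The elements of $V$ have degree at most $K$ in $\zeta$. The dimensions $d=\dim V$ and $d'=\dim V'=J\dim E_i$ satisfy
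\begin{equation}\label{eq:dim}
d\le2(J+2)\dim E_{i+1}\le(2+\delta/2)\,d'.
\end{equation}
In particular, $d$ is bounded in terms of $\delta$ alone.

The summands of $V$ are mutually orthogonal, so $V$ has an orthonormal basis of the type considered in Lemma \ref{lem:Wr}. By that lemma and \eqref{eq:poly}, the corresponding polynomial $\Pi$ satisfies
\begin{equation}\label{eq:Pi_lower}
\|\Pi\|_{\varrho/2}\ge C^{-n}\varrho^{dK+\nu d^2}.
\end{equation}

Now take a second orthonormal basis of $V$, with $d'$ of its elements in $V'$. The change of basis is unitary, so the modulus of the Wronskian is unchanged. Every basis element $\phi$ satisfies $\|\phi^Q\|_\varrho\le C^n$. If $\phi=p\tilde p\in V'$, then $[\tilde p]\le C^n/[p]$ by \eqref{eq:Mahler}, and hence
\[
\|\phi^Q\|_\varrho\le C^n\,\|p^Q\|_\varrho/[p].
\]
We estimate the derivatives on $|\zeta|=\varrho/2$ by Cauchy's formula and expand the determinant. This gives
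\begin{equation}\label{eq:Pi_upper}
\|\Pi\|_{\varrho/2}\le C^n\varrho^{-d^2}\big(\|p^Q\|_\varrho/[p]\big)^{d'}.
\end{equation}
From \eqref{eq:dim}, \eqref{eq:Pi_lower} and \eqref{eq:Pi_upper},
\[
\|p^Q\|_\varrho/[p]\ge C^{-n}\varrho^{(2+\delta/2)K+(\nu+1)d^2}.
\]
By the choice of $\kappa$, the exponent is at most $(2+\delta)n$ for all large $n$.
\end{proof}

\subsection{Passage to far-field patterns}

We next replace the polynomial coefficients by functions of exponential growth.

\begin{lemma}\label{lem:analytic}
Let $\nu\ge2$, $A\ge1$ and $0<\theta<\theta_\nu$. Let $q$ be a polynomial of degree $\nu$ whose coefficients have modulus at most $A$ and whose leading coefficient has modulus at least $1/A$. Let $f_1,f_2,g_1,g_2$ be holomorphic in $\mathbb{C}\setminus\{0\}$ and bounded by $A\ee^{A|w|}$ for $|w|\ge1$. Put $H(r)=\max(\|f_1\|_r,\|f_2\|_r)$, and assume that
\begin{equation}\label{eq:H}
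H(1)\le AH(r)\quad\text{for all }r\ge1.
\end{equation}
Then $W=f_1(\ee^{-q}+g_1)+f_2(\ee^q+g_2)$ satisfies $H(1)\le C\|W\|_1^\theta$, where $C$ depends only on $\nu$, $A$ and $\theta$.
\end{lemma}

\begin{proof}
Write $\eta=H(1)$ and $\epsilon=\|W\|_1$, and assume $\eta>0$. Since $1/\theta>1+2/(\nu-1)$, we can fix $\delta\in(0,1)$ with
\begin{equation}\label{eq:delta}
1+\frac{2+2\delta}{\nu-1-\delta}\le\frac1\theta.
\end{equation}
Take $\kappa$ and $n_0$ from Theorem \ref{thm:Roth}. Put $r_n=n^{1/\nu}$, and let $n$ be the least integer such that
\begin{equation}\label{eq:n}
n\ge n_1,\qquad r_n^{-(\nu-1-\delta)n}\le\eta.
\end{equation}
Here $n_1\ge n_0$ is a large integer depending only on $\nu$, $A$ and $\delta$. The constants $C$ in Steps 1 and 2 do not depend on $n_1$. We abbreviate $r=r_n$, $H=H(r)$ and $\ell=\lceil\kappa n\rceil$, and we may assume $r\ge4$ and $\ell\le2\kappa n$. By \eqref{eq:H} and the maximum principle,
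\begin{equation}\label{eq:bounds}
|f_j|\le AH,\quad|g_j|+|\ee^{\pm q}|\le C^n,\quad|W|\le C^nH\qquad\text{for }1\le|w|\le r.
\end{equation}

\emph{Step 1: truncation.} Let $f_j^\flat$ be the part of the Laurent series of $f_j$ with exponents in $[-\ell,n]$. Let $g_j^\flat$ be the part of the series of $g_j$ with exponents in $[-\ell,\ell]$. For $i\ge0$, Cauchy's estimate on $|w|=n$ bounds the coefficient of $w^i$ in any of the four functions by $A\ee^{An}n^{-i}$. The coefficients of negative powers are bounded by $\eta$ for $f_j$ and by $A\ee^A$ for $g_j$. Since $r/n=r^{1-\nu}$, on the annulus $r^{1/2}\le|w|\le r$ we obtain
\begin{align*}
|f_j-f_j^\flat|&\le A\ee^{An}r^{-(\nu-1)n}+\eta\,r^{-\ell/2}\le C^nHr^{-\kappa n/2},\\
|g_j-g_j^\flat|&\le A\ee^{An}r^{-(\nu-1)\ell}+A\ee^Ar^{-\ell/2}\le C^nr^{-\kappa n/2}.
\end{align*}
The first line uses \eqref{eq:n}, $\kappa<\delta$ and $\eta\le AH$. Let $W^\flat$ be formed like $W$ from the truncated functions. By \eqref{eq:bounds},
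\begin{equation}\label{eq:trunc}
|W-W^\flat|\le C^nHr^{-\kappa n/2}\qquad\text{for }r^{1/2}\le|w|\le r.
\end{equation}

\emph{Step 2: a lower bound on an intermediate circle.} Set
\[
Q(\zeta)=q(r\zeta),\quad p_j=\zeta^\ell f_j^\flat(r\zeta),\quad
\sigma_0=\zeta^\ell,\quad\sigma_j=\zeta^\ell g_j^\flat(r\zeta),\qquad j=1,2.
\]
These polynomials satisfy the hypotheses of Theorem \ref{thm:Roth}. For $p$ as in \eqref{eq:p},
\[
p^Q(\zeta)=\zeta^{2\ell}\ee^{Q(\zeta)}W^\flat(r\zeta).
\]
If $n_1$ is large, Step 1 gives $\max_j\|p_j\|_1\ge H/2$. Thus $[p]\ge\max_j[p_j]\ge C^{-n}H$. We apply Theorem \ref{thm:Roth} with $\varrho=r^{-\tau}$, where $\tau=\kappa/8$, and find
\[
\|W^\flat\|_{r^{1-\tau}}\ge C^{-n}Hr^{-\tau(2+\delta)n}.
\]
Because $\tau(2+\delta)\le3\kappa/8$, the ratio of the error \eqref{eq:trunc} to this lower bound is at most $C^nr^{-\kappa n/8}$. This is less than $1/2$ if $n_1$ is large. Hence the lower bound holds for $W$ as well, with a larger $C$.

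\emph{Step 3: return to the unit circle.} Hadamard's three circles theorem and \eqref{eq:bounds} give $\|W\|_{r^{1-\tau}}\le\epsilon^\tau(C^nH)^{1-\tau}$. We compare this with Step 2 and use $H\ge\eta/A$ to get
\[
\epsilon\ge C^{-n}\eta\,r_n^{-(2+\delta)n}\ge c_0\,\eta\,r_{n-1}^{-(2+2\delta)(n-1)},
\]
where $c_0>0$ is independent of $n$. If $n=n_1$, this says that $\eta\le C\epsilon$. If $n>n_1$, the minimality of $n$ in \eqref{eq:n} gives
\[
\epsilon\ge c_0\,\eta^{1+(2+2\delta)/(\nu-1-\delta)}.
\]
Since $\eta\le A\ee^A$, in both cases \eqref{eq:delta} implies $\eta^{1/\theta}\le C\epsilon$.
\end{proof}

For $S,\tilde S\in\mathcal S$ and $\hat x\in\Omega$, put
\[
h(\hat x)=\frac{\widehat S(k\hat x)-\widehat{\tilde S}(k\hat x)}{c},\qquad
g(\hat x)=\frac{\widehat S(k\hat x)+\widehat{\tilde S}(k\hat x)}{2c}.
\]
Then
\begin{equation}\label{eq:W}
W:=\frac{|v_\infty(\cdot\,;S)|^2-|v_\infty(\cdot\,;\tilde S)|^2}{|c\gamma_m|^2}
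=h(\bar R+\bar g)+\bar h(R+g).
\end{equation}
Given orthonormal vectors $e_1,e_2\in\mathbb{R}^m$, we parametrize the great circle through them by
\[
\hat x(w)=\frac w2(e_1-\ii e_2)+\frac1{2w}(e_1+\ii e_2),\qquad|w|=1.
\]
As functions of $w$, both $h$ and $g$ extend holomorphically to $\mathbb{C}\setminus\{0\}$ and are bounded there by $C\ee^{C(|w|+1/|w|)}$. The constant is uniform in $S,\tilde S,e_1,e_2$. The conjugates $\bar h$ and $\bar g$ extend as $h^*(w)=\overline{h(1/\bar w)}$ and $g^*(w)=\overline{g(1/\bar w)}$. For a polynomial path, $R$ and $\bar R$ extend as $\exp(\mp\ii k\Psi(\hat x(w)))$. So $W$ extends too, and it is uniformly bounded on each compact subset of $\mathbb{C}\setminus\{0\}$.

\begin{lemma}\label{lem:aperture}
For a polynomial path of any degree and every $0<\vartheta<1$, there is a constant $C$ such that $\|W\|_{L^\infty(\Omega)}\le C\|W\|_{L^\infty(\Gamma)}^\vartheta$ for all $S,\tilde S\in\mathcal S$.
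\end{lemma}

\begin{proof}
Let $e_1$ be the centre of a small closed cap contained in $\Gamma$. The great circles through $e_1$ cover $\Omega$, and on each of them the cap corresponds to the same arc $\Sigma$ of $|w|=1$. For $\rho>1$, let $\mu_\rho$ be the harmonic measure of the two boundary circles in the domain $\{1/\rho<|w|<\rho\}\setminus\Sigma$, extended by zero on $\Sigma$.

As $\rho\to\infty$, the functions $\mu_\rho$ decrease to a bounded harmonic function on $\mathbb{C}\setminus(\Sigma\cup\{0\})$ with boundary value zero on $\Sigma$. Its singularities at $0$ and $\infty$ are removable, so it vanishes. By Dini's theorem we can fix $\rho$ such that $\mu_\rho\le1-\vartheta$ on $|w|=1$. Since $W$ is uniformly bounded on this fixed annulus, the two-constants theorem gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Take $\Psi$ of degree $\nu$, and let $\Psi_\nu$ be its homogeneous part of top degree. We claim that for each $e_1\in\Omega$ there is a unit vector $e_2\perp e_1$ with $\Psi_\nu(e_1-\ii e_2)\ne0$. Write $x=x_1e_1+x'$ with $x'\perp e_1$. Division by $x_1^2+|x'|^2$ as a polynomial in $x_1$ gives
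\[
\Psi_\nu(x)=(x\cdot x)\,U(x)+U_0(x')+x_1U_1(x'),
\]
where $U,U_0,U_1$ are real homogeneous polynomials of degrees $\nu-2$, $\nu$ and $\nu-1$. Hence
\[
\Psi_\nu(e_1-\ii e_2)=(-\ii)^{\nu-1}\big(U_1(e_2)-\ii U_0(e_2)\big).
\]
If this vanished for all $e_2$, then $U_0=U_1=0$. We could then replace $\Psi_\nu$ by $U$ on $\Omega$, contrary to the minimality of $\nu$. This proves the claim. By continuity and the compactness of $\Omega$, we can choose $e_2$ so that $|\Psi_\nu(e_1-\ii e_2)|$ exceeds a positive constant independent of $e_1$.

Fix $e_1$ and such an $e_2$. Write $-\ii k\Psi(\hat x(w))=q(w)+\tilde q(w)$, where $q$ is a polynomial and $\tilde q$ contains the negative powers of $w$. The coefficient of $w^\nu$ in $q$ is $-\ii k2^{-\nu}\Psi_\nu(e_1-\ii e_2)$, and $\tilde q$ is uniformly bounded for $|w|\ge1$. By \eqref{eq:W}, the function $W$ has the form required in Lemma \ref{lem:analytic}, with
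\[
f_1=h\ee^{-\tilde q},\qquad g_1=g^*\ee^{\tilde q},\qquad
f_2=h^*\ee^{\tilde q},\qquad g_2=g\ee^{-\tilde q}.
\]
Condition \eqref{eq:H} holds because, for $r\ge1$, the maximum principle gives
\[
\|h^*\|_1=\|h\|_1\le\max(\|h\|_r,\|h\|_{1/r})=\max(\|h\|_r,\|h^*\|_r).
\]
All the hypotheses of that lemma are thus satisfied with an $A$ independent of $e_1$, $S$ and $\tilde S$.

Choose $\theta'\in(\theta,\theta_\nu)$. Lemma \ref{lem:analytic}, followed by Lemma \ref{lem:aperture} with $\vartheta=\theta/\theta'$, yields
\[
|h(e_1)|\le C\|W\|_{L^\infty(\Omega)}^{\theta'}\le C\|W\|_{L^\infty(\Gamma)}^{\theta}.
\]
Since $v_\infty$ is uniformly bounded on $\mathcal S$, we have $|W|\le C\big||v_\infty(\cdot\,;S)|-|v_\infty(\cdot\,;\tilde S)|\big|$. As $e_1$ was arbitrary, \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:other}(iii)]
We place three measurements side by side. Take $z(\hat x)=\alpha(\hat x)\hat x$, where $\alpha$ is smooth and equals $\alpha_j=\frac12+\frac{2\pi j}{3k}$ on three disjoint closed caps $\Gamma_j\subset\Gamma$, $j=1,2,3$. Let $W_j$ be the function \eqref{eq:W} for the constant reference $R_j=\ee^{-\ii k\alpha_j}$. Since $W_j=W$ on $\Gamma_j$, Lemma \ref{lem:aperture} for paths of degree $0$ gives $\|W_j\|_{L^\infty(\Omega)}\le C\|W\|_{L^\infty(\Gamma)}^\theta$. Moreover,
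\[
W_j-W_1=2\Re\big(h\,\overline{(R_j-R_1)}\big),\qquad j=2,3.
\]
The numbers $R_2-R_1$ and $R_3-R_1$ are linearly independent over $\mathbb{R}$. Hence $|h|\le C\max_j|W_j|$, and \eqref{eq:main} follows.
\end{proof}

\section{Examples and lower bounds}\label{sec:examples}

The examples use a far field that is nearly in quadrature with the reference in every direction, so that its sign is almost invisible. Suppose that $\widehat S(k\hat x)=\ii c\tau G(\hat x)$ on $\Omega$, with $\tau>0$. Then
\[
|R\pm\ii\tau G|^2=1+\tau^2|G|^2\mp2\tau\Im(G\bar R),\qquad
|R+\ii\tau G|+|R-\ii\tau G|\ge2.
\]
It follows that
\begin{equation}\label{eq:pair}
|u_\infty(\cdot\,;S)|=|c\gamma_m|\,\tau|G|,\qquad
\big||v_\infty(\cdot\,;S)|-|v_\infty(\cdot\,;-S)|\big|\le2|c\gamma_m|\,\tau|\Im(G\bar R)|.
\end{equation}

\begin{theorem}\label{thm:example}
Let $\nu\ge1$, let the path be polynomial of degree at most $\nu$, and let $\mathbb K'$ be a finite set of wavenumbers different from $k$. There are a constant $C$ and smooth sources $S_n\in\mathcal S$ such that, for all large $n$ and all $\hat x\in\Omega$,
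\begin{align}
|u_\infty(\hat x;S_n)|&\ge C^{-n}n^{-(\nu-1)n},\label{eq:ex1}\\
\big||v_\infty(\hat x;S_n)|-|v_\infty(\hat x;-S_n)|\big|&\le C^nn^{-(\nu+1)n}.\label{eq:ex2}
\end{align}
Moreover, the far field of $S_n$ vanishes at every wavenumber in $\mathbb K'$.
\end{theorem}

\begin{proof}
The numerator of the diagonal Pad\'e approximant of the exponential function is
\[
P_n(x)=\sum_{j=0}^n\frac{(2n-j)!}{(2n)!}\binom njx^j.
\]
Its $j$th coefficient lies in $[0,2^{-j}/j!]$ and tends to $2^{-j}/j!$ as $n\to\infty$. Thus $P_n(x)\to\ee^{x/2}$ locally uniformly. Repeated integration by parts gives Hermite's classical formula
\[
\ee^xP_n(-x)-P_n(x)=\frac{(-1)^nx^{2n+1}}{(2n)!}\int_0^1\ee^{tx}t^n(1-t)^n\,\mathrm{d}t.
\]
Take $x=-2\ii k\psi(\hat x)$ and $G_n=P_n(x)$. Then $R=\ee^{x/2}$ and $\overline{G_n}=P_n(-x)$. For large $n$ we therefore have, on all of $\Omega$,
\begin{equation}\label{eq:Gn}
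|G_n|\ge\frac12,\qquad
|\Im(G_n\bar R)|=\frac12|P_n(x)-\ee^xP_n(-x)|\le C^nn^{-2n}.
\end{equation}

It remains to produce $G_n$ by a source of controlled norm. Let $\varphi\ge0$ be smooth and radial, with integral $1$ and support in $|y|\le r_0$, where $2r_0<\min(a/2,1/k)$. Put $L=\nu n$ and $\varphi_L(y)=L^m\varphi(Ly)$. We use the Ehrenpreis-type cutoff
\[
\chi_n=\varphi*\underbrace{\varphi_L*\dots*\varphi_L}_{L\text{ factors}}.
\]
This is a radial probability density supported in $|y|\le2r_0$. Hence $b_n:=\widehat{\chi_n}(k\hat x)$ is independent of $\hat x$, and $b_n\ge\cos1$. Let
\[
\Lambda=\prod_{k'\in\mathbb K'}\frac{\Delta+k'^2}{k'^2-k^2},\qquad
F_n=\frac1{b_n}P_n\big(-2\ii k\Psi(-\ii\nabla/k)\big)\Lambda\chi_n,
\]
where $\deg\Psi\le\nu$. Then $F_n\in C_c^\infty(D)$, $\widehat{F_n}(k\hat x)=G_n(\hat x)$, and $\widehat{F_n}(k'\hat x)=0$ for $k'\in\mathbb K'$.

Let $\Lambda$ act on $\varphi$, and let each further derivative act on a different factor $\varphi_L$. This shows that $\|\partial^\beta\Lambda\chi_n\|_{H^s}\le C(Cn)^{|\beta|}$ for $|\beta|\le\nu n$. For $j\le n$, the polynomial $\Psi^j$ has degree at most $\nu j$, and the moduli of its coefficients sum to at most $C^j$. Therefore
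\[
\|F_n\|_{H^s}\le C\sum_{j=0}^n\frac{(Cn^\nu)^j}{j!}
\le Cn^{(\nu-1)n}\sum_{j=0}^n\frac{(Cn)^j}{j!}\le C_1^n\,n^{(\nu-1)n}
\]
for some constant $C_1$. Set $\tau_n=M|c|^{-1}C_1^{-n}n^{-(\nu-1)n}$ and $S_n=\ii c\tau_nF_n$. Then $S_n\in\mathcal S$, and \eqref{eq:ex1}--\eqref{eq:ex2} follow from \eqref{eq:pair} and \eqref{eq:Gn}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main}(ii) and \ref{thm:other}(i)]
For small $\epsilon$, let $n$ be the least positive integer for which the right side of \eqref{eq:ex2} is at most $\epsilon$. Then $\log(1/\epsilon)\sim(\nu+1)n\log n$ as $\epsilon\to0$. The pair $\pm S_n$ gives $\omega(\epsilon)\ge C^{-n}n^{-(\nu-1)n}$. Hence
\[
\limsup_{\epsilon\to0}\frac{\log\omega(\epsilon)}{\log\epsilon}\le\frac{\nu-1}{\nu+1}.
\]
For a path of degree $\nu\ge2$, Theorem \ref{thm:main}(i) shows that the lower limit is at least $\theta_\nu$. For a path of degree $0$ or $1$, we apply the displayed inequality with $\nu=1$, which excludes every positive exponent.
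\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:other}(ii)]
Let $0<\lambda<1/2$. Since $R$ is continuous, there is a polynomial $G$ with $|G-R|\le\lambda$ on $\Omega$. Then $|G|\ge1/2$ and $|\Im(G\bar R)|\le\lambda$. With $\varphi$ as above and $b=\widehat\varphi(k\hat x)>0$, the source
\[
S=\ii c\tau b^{-1}G(-\ii\nabla/k)\varphi
\]
belongs to $\mathcal S$ for all small $\tau>0$. By \eqref{eq:pair}, $\omega(2|c\gamma_m|\tau\lambda)\ge|c\gamma_m|\tau$ for these $\tau$. Thus $\liminf_{\epsilon\to0}\omega(\epsilon)/\epsilon\ge1/(2\lambda)$, and $\lambda$ is arbitrary.
\end{proof}

The last example also explains why we need an a priori bound, while \cite{ZGSW20} does not. Drop the bound $M$ and take $\tau=1/\|G\|_{L^\infty(\Omega)}$. Both sources $\pm S$ then satisfy $|c|=\|u_\infty\|_{L^\infty(\Omega)}/|\gamma_m|$, which is the scaling used in \cite{ZGSW20}. Their far fields are opposite, their data $|u_\infty|$ coincide, and their data $|v_\infty|$ differ by at most $4\lambda|c\gamma_m|$. So with one reference and no a priori bound, the worst-case relative error does not tend to zero with the noise level.

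\section{Fourier method}\label{sec:Fourier}

We finally return to the reconstruction of the source. Fix $N\ge1$ and the admissible wavenumbers of \cite{WGZL17, ZGSW20},
\[
\mathbb K_N=\{2\pi|\bm l|/a:\ \bm l\in\mathbb{Z}^m,\ 1\le|\bm l|_\infty\le N\}\cup\{k^*\},
\]
where $k^*>0$ is small. We now display the wavenumber in the notation. From exact phased data, the Fourier method produces
\[
\mathcal F_NS=\sum_{|\bm l|_\infty\le N}\hat s_{\bm l}\,\ee^{2\pi\ii\bm l\cdot x/a},\qquad
\hat s_{\bm l}=-\frac{u_\infty(\bm l/|\bm l|,\,2\pi|\bm l|/a;\,S)}{a^m\gamma_m}\quad(\bm l\ne\bm0).
\]
The coefficient $\hat s_{\bm0}$ is a fixed linear combination of the other coefficients and one far-field value at $k^*$.

\begin{theorem}
Suppose that one path of degree $\nu\ge2$ is used at all $k\in\mathbb K_N$, with prescribed nonzero strengths $c(k)$. If $0<\theta<\theta_\nu$, there is a constant $C$, depending also on $N$ and $k^*$, such that
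\[
\|\mathcal F_NS-\mathcal F_N\tilde S\|_{L^2(D)}
\le C\max_{k\in\mathbb K_N}\big\||v_\infty(\cdot,k;S)|-|v_\infty(\cdot,k;\tilde S)|\big\|_{L^\infty(\Gamma)}^\theta
\]
for all $S,\tilde S\in\mathcal S$. If $\theta>\theta_\nu$, there is no such constant, even for $\Gamma=\Omega$ and pairs with the same $|u_\infty|$ at every wavenumber.
\end{theorem}

\begin{proof}
The function $\mathcal F_NS$ depends linearly on finitely many far-field values. The estimate therefore follows by applying Theorem \ref{thm:main}(i) at each $k\in\mathbb K_N$.

For the converse, take the sources $\pm S_n$ of Theorem \ref{thm:example} with $k=2\pi/a$ and $\mathbb K'=\mathbb K_N\setminus\{k\}$. Their data coincide on $\mathbb K'$ and satisfy \eqref{eq:ex2} at $k$. By \eqref{eq:ex1}, their coefficients $\hat s_{\bm l}$ with $|\bm l|=1$ differ by at least $C^{-n}n^{-(\nu-1)n}$. By Parseval's identity, the estimate can hold for all $n$ only if $(\nu+1)\theta\le\nu-1$.
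\end{proof}

\end{document}
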